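# Long-step scaling policy iteration stabilizes linear systems in a number of updates independent of the optimal cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaling policy iteration (SPI) starts policy iteration from an arbitrary gain. It shrinks the system until that gain is stabilizing, and then alternates policy updates with increases of the scale. Existing iteration bounds for such continuation methods grow with the optimal cost, which is unbounded even in fixed dimension. We show that a suitable choice of the scaling factors removes this dependence. For every stabilizable and detectable discrete-time problem with $n$ states and $m$ inputs, SPI with unchanged weights and update formula reaches a stabilizing gain in $O(mn^3(mn+\log\log b))$ updates. Here $b\ge3$ is any number exceeding the initial closed-loop spectral radius. If there is one input, or if one input is updated at a time, $k$ updates suffice, where $k$ is the initial number of unstable eigenvalues. For the continuous-time homotopy, $n$ updates suffice for any number of inputs. The last two counts are optimal in the worst case. The discrete-time methods can be run on sufficiently rich noise-free data. All results assume exact arithmetic and count policy updates, with each scale selected by a scalar search.

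## 1. Introduction

Policy iteration (PI), in the form given by Kleinman (1968) and Hewer (1971), underlies many reinforcement learning methods for the linear quadratic regulator. It has to be started from a stabilizing gain. For an unknown plant, finding that gain is a large part of the problem.

A common remedy is continuation. Lamperski (2020) increased a discount factor gradually, and Chen, Lewis and Li (2022) used a spectral shift for continuous-time (CT) systems. For discrete-time (DT) systems, Pang, Tang, Cheng and He (2024) proposed SPI. Their method makes a single update at each scale and allows any new scale at which the current gain remains stabilizing. They give no iteration bound. Their termination argument also needs the scaling factors to stay away from one, which their rule does not ensure. Recent work treats stochastic problems (Cao, Wang and Cao, 2026; Handwerker et al., 2026) and finite-horizon initialization (Wu and Zhu, 2026).

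The quantitative results known to us depend on the optimal value matrix $P_\star$. For $Q,R\ge I$, Perdomo, Umenberger and Simchowitz (2021) bound the number of discount stages by $64(\operatorname{tr}P_\star)^4\log(1/\gamma_0)$, where $\gamma_0$ is the first discount factor. The counts of Zhao, Fu and You (2022) and of Toso, Ye and Anderson (2025) are likewise governed by a bound on the cost. That cost can be exponential in $n$ for simple underactuated systems (Tsiamis et al., 2022), and it tends to infinity as stabilizability is lost. By contrast, for finite Markov decision problems with a fixed discount factor, the number of PI steps is bounded in terms of the problem size alone (Ye, 2011). This raises the question of whether the difficulty of a plant needs to enter the iteration count at all.

We show that it does not, by using the freedom that SPI leaves in the choice of scale. Under stabilizability and detectability, the contributions are as follows.

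- Firstly, an explicit schedule makes multi-input SPI terminate after a number of updates polynomial in $m$, $n$ and $\log\log b$ (Theorem 7).
- Secondly, we determine the exact worst-case count in two settings. It is $k$ for DT updates of one input at a time, and $n$ for the multi-input CT homotopy (Theorems 8–10).
- Thirdly, the DT schedules can be computed from noise-free data under the usual rank condition (Theorem 11).

These are results about PI in exact arithmetic. The precision needed to select a scale does depend on the plant, and we make no claim about noisy data. A stabilizing gain can also be obtained from exact data without PI, for example by deadbeat design (van Waarde et al., 2020).

Section 2 contains preliminaries. Section 3 treats multi-input SPI, and Section 4 proves the sharp counts. Section 5 gives the model-free implementation, Section 6 gives examples, and Section 7 concludes.

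**Notation.** The symbols $\rho(\cdot)$, $(\cdot)^*$ and $\|\cdot\|_F$ denote spectral radius, conjugate transpose and Frobenius norm. Eigenvalues are counted with multiplicity. Logarithms are natural unless a base is shown, and $\log_2^+=\max\{0,\log_2\}$. We write $\int_s$ for the mean over the circle $|z|=s$, and $\int$ for $\int_1$. For $|a|<1$, the Poisson kernel is $\Pi_a(z)=(1-|a|^2)/|1-\bar az|^2$.

## 2. Problem formulation and preliminaries

Consider
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,\tag{1}$$
with cost $\sum_t(x_t^TQx_t+u_t^TRu_t)$, where $Q\ge0$ and $R>0$.

**Assumption 1.** $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable.

Put $A_K=A-BK$. A scale $s\in(0,1]$ is *admissible* for $K$ if the *margin*
$$g(K,s)=-\log\big(s\rho(A_K)\big)$$
is positive, possibly infinite. In that case define $P=P(K,s)$, $H=H(K,s)$ and the *update* $K^+$ by
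$$P=Q+K^TRK+s^2A_K^TPA_K,\qquad H=R+s^2B^TPB,\qquad K^+=s^2H^{-1}B^TPA.\tag{2}$$

SPI starts from any $K_0$ and from $s_0=1/b$, where $b>\max\{1,\rho(A_{K_0})\}$. It takes $K_{i+1}$ to be the update of $K_i$ at $s_i$, and then selects a scale $s_{i+1}\ge s_i$ admissible for $K_{i+1}$. Once the gain stabilizes (1), it sets $s=1$ and continues as ordinary PI.

**Problem 1.** Select the scales so that the number of updates needed to stabilize (1) has a bound depending only on $n$, $m$ and $b$.

Replacing $(A,B)$ by $(sA,sB)$ turns the scale $s$ into $1$. We call this *normalizing*. The first lemma is standard (Hewer, 1971; Lancaster and Rodman, 1995).

**Lemma 1.** *Let $s$ be admissible for $K$. Then $s$ is admissible for $K^+$, and*
$$P(K^+,s)\le\mathcal T(P(K,s))\le P(K,s),$$
*where $\mathcal T$ is the value iteration operator of $(sA,sB)$. The optimal gain $K_\star(s)$ of $(sA,sB)$ has positive margin, is fixed by the update, and minimizes $P(\cdot,s)$.*

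A subscript $\star$ marks quantities belonging to $K_\star(s)$. In particular, $g_\star(s)$ is its margin. Define
$$p_K(z)=\det(I-zA_K),\quad X_K(z)=z(I-zA_K)^{-1}B,\quad U_K=I-KX_K,\quad G_K=\begin{bmatrix}Q^{1/2}X_K\\R^{1/2}U_K\end{bmatrix}.$$
Then $X_K=z(AX_K+BU_K)$, and $p_KX_K$ and $p_KU_K$ are polynomials of degree at most $n$.

Identity (3) below is a return-difference identity. It expresses the known link between PI and the spectral factorization method of Wilson (1972).

**Lemma 2.** *(i) For any gains $K,L$, we have $G_K=G_LV$, where $V=I+(L-K)X_K$ and $\det V=p_L/p_K$.*

*(ii) Let $s$ be admissible for $K$, and put $W=I+(K^+-K)X_K$. Then $H=\int_sG_K^*G_K$, and on $|z|=s$,*
$$G_K^*G_K=HW+W^*H-H,\tag{3}$$
$$G_\star^*G_\star=H_\star,\qquad \det(G_K^*G_K)=\det H_\star\,|p_\star/p_K|^2.\tag{4}$$

*(iii) If in addition $s=1$, $|a|<1$ and $v^THv=1$, then*
$$\left|\frac{p_{K^+}(a)}{p_K(a)}\right|\ge2^{-m}\Big(1+\int\Pi_a\|G_Kv\|^2\Big).\tag{5}$$

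*(iv) If $\rho(A_K)\ge1$, then $\operatorname{tr}H(K,s)\to\infty$ as $s\uparrow1/\rho(A_K)$.*

**Proof.** (i) We have $(I-zA_L)X_K=zBV$. Hence $X_K=X_LV$ and $U_K=V-LX_K=U_LV$. The determinant formula follows from $\det(I+YZ)=\det(I+ZY)$.

(ii) The formula for $H$ is Parseval's identity. For all complex $x,u$,
$$x^*Qx+u^*Ru+s^2(Ax+Bu)^*P(Ax+Bu)-x^*Px=\|H^{1/2}(u+K^+x)\|^2-\|H^{1/2}(K^+-K)x\|^2.$$
Indeed, both sides have quadratic part $u^*Hu$ in $u$, are minimized at $u=-K^+x$, and vanish at $u=-Kx$. Substitute $x=X_K(z)v$ and $u=U_K(z)v$. Since $Ax+Bu=x/z$, the terms containing $P$ cancel on $|z|=s$, and (3) follows. For $K_\star$ we have $W=I$. Together with (i), this gives (4).

(iii) Put $\hat W=H^{1/2}WH^{-1/2}$ and $\hat G=G_KH^{-1/2}$. By (3) and Poisson's formula, the Hermitian part of $\hat W(a)$ is $\frac12(I+\int\Pi_a\hat G^*\hat G)$. Its determinant is at least the right side of (5). The Ostrowski–Taussky inequality states that $|\det Y|\ge\det\frac12(Y+Y^*)$ whenever $Y+Y^*>0$ (Horn and Johnson, 2013, Section 7.8). This proves (5).

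(iv) Let $\lambda$ be an eigenvalue of $A_K$ of largest modulus. By Assumption 1 and the Hautus test, it is controllable from $B$ and observable through $Q^{1/2}$ and $K$ jointly. Thus $1/\lambda$ is a pole of $G_K$, and Fatou's lemma applies. ∎

## 3. Model-based long-step SPI algorithm design

We use the two ends of the permitted interval of scales. Let $s$ be admissible for $K$, with $\rho(A_K)\ge1$.

A *hold* updates $K$ at the same scale $s$. A *long step* updates $K$ at any scale $s'$ such that
$$se^{g(K,s)/2}\le s'<1/\rho(A_K),\qquad \operatorname{tr}H(K,s')\ge2\operatorname{tr}H(K,s).\tag{6}$$
By Lemma 2(iv), every $s'$ sufficiently close to $1/\rho(A_K)$ qualifies. The doubling test resembles the cost-ratio test of Perdomo et al. (2021), with $H$ in place of $P$.

Throughout this section,
$$\delta=e^{-10mn}.$$

### 3.1. Progress of long steps

A single long step may change the scale arbitrarily little. The next lemma, which is the main ingredient, shows that this cannot happen many times in succession.

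**Lemma 3.** *Any $2n^2$ consecutive long steps multiply the scale by more than $e^\delta$.*

**Proof.** Let $\underline s$ be the scale before these steps, and suppose that all their scales are at most $\underline se^\delta$. Put $\varrho=\underline se^{-\delta}$. For gains $K,L$ with closed-loop eigenvalues $\lambda_j,\mu_l$, define
$$D(K,L)=\prod_{j,l}|1-\varrho^2\lambda_j\bar\mu_l|=\prod_l|p_K(\varrho^2\bar\mu_l)|=D(L,K).$$
Every gain that occurs satisfies $D(K,K)\le1$, because
$$\log D(K,K)=-\sum_{t\ge1}\varrho^{2t}|\operatorname{tr}A_K^t|^2/t.$$
The first gain satisfies $D(K,K)\ge(1-e^{-2\delta})^{n^2}\ge\delta^{n^2}$. We obtain a contradiction by showing that each long step multiplies $D(K,K)$ by more than $\delta^{-1/2}$.

Consider a long step from $s$ to $s'$, and normalize so that $s'=1$. Then $\kappa:=\varrho^2=e^{-r}$ with $2\delta\le r\le4\delta$, and $s^2\ge e^{-r}$. By (6), some diagonal entry of $H$ at least doubles. Hence there is a real $v$ with $v^TH(K,1)v=1$ and $v^TH(K,s)v\le\frac12$.

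For a power series $h=\sum h_tz^t$, introduce the seminorm
$$[h]^2=\sum_t(1-s^{2t})\|h_t\|^2\le\min\Big\{\int\|h\|^2,\ r\sum_tt\|h_t\|^2\Big\}.$$
The function $y=G_Kv$ satisfies $[y]^2\ge\frac12$. Put
$$a_j=\kappa\bar\lambda_j,\qquad S=\sum_j\int\Pi_{a_j}\|y\|^2,\qquad \beta_j(z)=\frac{\kappa(1-\lambda_jz)}{1-\kappa\lambda_jz},\qquad h=y\prod_j\beta_j.$$

For $|w|\le1$ we have $|1-\kappa w|^2-\kappa^2|1-w|^2=(1-\kappa)(1+\kappa-2\kappa\operatorname{Re}w)\ge0$. Thus $|\beta_j|\le1$ on the unit circle. There we also have
$$|1-\beta_j|^2=\frac{(1-\kappa)^2}{|1-\bar a_jz|^2}\le r\,\Pi_{a_j}.$$
Since $|1-\prod\beta_j|\le\sum|1-\beta_j|$, it follows that $\int\|y-h\|^2\le nrS$.

Next let $\mathcal B(z)=\prod_j(z-a_j)/(1-\bar a_jz)$. The function $\tilde h=h/\mathcal B=\kappa^np_Ky/\prod_j(z-a_j)$ is analytic on $|z|\ge1$, including infinity. Its Laurent series therefore has no positive powers. On the circle, $|\mathcal B|=1$ and $z\mathcal B'/\mathcal B=\sum_j\Pi_{a_j}$. Hence
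$$\sum_tt\|h_t\|^2=\int h^*zh'=\sum_j\int\Pi_{a_j}\|h\|^2+\int\tilde h^*z\tilde h'\le S.$$

Combining these estimates gives
$$2^{-1/2}\le[y]\le[h]+[y-h]\le2\sqrt{nrS}.$$
So $S\ge1/(32n\delta)$, and some $j$ satisfies $\int\Pi_{a_j}\|y\|^2\ge1/(32n^2\delta)$.

By the symmetry of $D$,
$$\frac{D(K^+,K^+)}{D(K,K)}=\frac{D(K^+,K^+)}{D(K,K^+)}\cdot\frac{D(K^+,K)}{D(K,K)}=\prod_\mu\left|\frac{p_{K^+}(\kappa\bar\mu)}{p_K(\kappa\bar\mu)}\right|,$$
where $\mu$ runs through the $2n$ eigenvalues of $A_K$ and $A_{K^+}$. By (5), every factor is at least $2^{-m}$, and one is at least $2^{-m}/(32n^2\delta)$. Since $32n^2\le2^{5mn}$ and $2^7<e^5$, the product is at least $2^{-7mn}/\delta>\delta^{-1/2}$. ∎

### 3.2. Recovery of the margin

A long step may produce a gain that is arbitrarily far from optimal. We show that a fixed number of holds repairs this.

Fix a scale $s$. Let $K_0,K_1,\dots$ be successive updates at $s$, starting from any gain for which $s$ is admissible. Put
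$$E_j=\log\det H(K_j,s)-\log\det H_\star.$$
By Lemma 1, this sequence is nonnegative and nonincreasing.

**Lemma 4.** *For all integers $M\ge1$ and $j\ge0$,*
$$E_{nM}\le2mn\,e^{-Mg_\star},\tag{7}$$
$$E_{n+j}\le2mn\exp\Big(\frac{2mn-j}{8n}\Big).\tag{8}$$

**Proof.** Normalize so that $s=1$. Let $\lambda_l$ be the optimal closed-loop eigenvalues, and put $q(z)=\prod_l(1-(\lambda_lz)^M)$. This real polynomial is divisible by $p_\star$, with quotient of degree at most $n(M-1)$.

For real $v$, the functions $qX_\star v$ and $qU_\star v$ are therefore polynomials of degree at most $nM$. Their coefficients form a trajectory with $x_0=0$, $u_0=v$, $x_1=Bv$ and $x_{nM+1}=0$. By Lemma 1, $P(K_{nM},1)\le\mathcal T^{nM}(P(K_0,1))$. Testing this finite-horizon problem with our trajectory incurs no terminal cost. Thus, by (4),
$$v^TH(K_{nM},1)v\le\int|q|^2\|G_\star v\|^2\le(1+e^{-Mg_\star})^{2n}\,v^TH_\star v.$$
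Taking determinants proves (7).

For (8), consider the update of $K_j$, with $H$ and $\hat W$ as in Lemma 2. By Lemma 2(i) and (3), on the unit circle,
$$N:=H^{-1/2}G_{K_{j+1}}^*G_{K_{j+1}}H^{-1/2}=I-(I-\hat W^{-1})^*(I-\hat W^{-1}).$$
Hence $0\le N\le I$. By (4), $\det N=|f|^2$, where
$$f=e^{-E_j/2}\,p_\star/p_{K_{j+1}}.\tag{9}$$
On the closed unit disc, $f$ is analytic, has no zeros, and satisfies $|f|\le1$. Moreover,
$$E_j-E_{j+1}=-\log\det\int N\ge\int\operatorname{tr}(I-N)\ge\int(1-|f|^2).$$

Write $F=-\log f=\xi+\mathrm i\eta$, with $F(0)=E_j/2$. Then $\xi\ge0$. Also $|\eta|<n\pi$, because each of the $2n$ factors $1-\lambda z$ in (9) has positive real part. Consequently
$$\operatorname{Re}\tanh\frac F{4n}=\frac{\sinh(\xi/2n)}{\cosh(\xi/2n)+\cos(\eta/2n)}\le\tanh\xi\le1-|f|^2.$$
The mean value property now gives
$$E_j-E_{j+1}\ge\tanh\frac{E_j}{8n}\ge\frac{E_j}{8n+E_j}.$$
Thus the concave function $E+8n\log E$ decreases by at least one at each update, as long as $E$ is positive. Since $E_n\le2mn$ by (7), we obtain (8). ∎

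**Lemma 5.** *If $g_\star(s)\ge\delta$, the gain obtained after $140mn^2$ updates at $s$ has margin at least $g_\star(s)/2$.*

**Proof.** Normalize so that $s=1$, and let $g\in(0,g_\star]$ be finite. We first show that
$$E_j<\frac g{g+4}(5e^g)^{-n}\quad\Longrightarrow\quad g(K_{j+1},1)>g/2.\tag{10}$$

Put $t=g/2$ and $\epsilon=E_j(1+4/g)<1$, and let $f,F$ be as above. Since $\operatorname{Re}F\ge0$, the Herglotz formula gives $|F|\le\frac12E_j\coth(t/2)\le\epsilon/2$ on $|z|=e^{-t}$. Hence $|1/f-1|\le\epsilon$ there.

Let $w=e^tz$, $a_l=e^{-t}\bar\lambda_l$ and $\phi=e^{E_j/2}p_{K_{j+1}}-p_\star$. Then $p_\star(z)=\prod_l(1-\bar a_lw)$ and $|a_l|\le e^{-3t}$. On $|w|=1$ we have
$$|\phi(z)|\le\epsilon\prod_l|w-a_l|.$$
Since $\deg\phi\le n$, the maximum principle extends this inequality to $|w|\ge1$.

Suppose that $p_{K_{j+1}}$ has a zero with $1<|z|\le e^t$. There $|\phi|=|p_\star|$ and $|w|\le e^{2t}$, so
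$$1\le\epsilon\prod_l\frac{|w-a_l|}{|1-\bar a_lw|}\le\epsilon\prod_l\frac{|w|-|a_l|}{1-|a_l||w|}\le\epsilon\Big(\frac{e^{2t}-e^{-3t}}{1-e^{-t}}\Big)^n\le\epsilon(5e^g)^n<1.$$
The second inequality uses $|w-a|^2=|1-\bar aw|^2+(|w|^2-1)(1-|a|^2)$. This contradiction proves (10).

Now take $j=140mn^2-1$. If $\delta\le g_\star\le1$, then (8) gives
$$E_j\le2mn\,e^{-17mn}<e^{-15mn}\le\tfrac\delta5(5e)^{-n},$$
so (10) applies with $g=g_\star$. If $g_\star>1$, use (7) with $M=5mn$. Since $10mn\,5^n\le50^{mn}<e^{4mn}$, every finite $g\in[1,g_\star]$ satisfies
$$E_j\le2mn\,e^{-5mng}<\tfrac15(5e^g)^{-n}.$$
So (10) applies again. ∎

### 3.3. Distribution of the optimal margin

The optimal margin may be arbitrarily small, but it cannot be small at many well-separated scales. To prove this, we apply the classical Cartan characteristic of a holomorphic curve to the curve that Martin and Hermann (1978) associate with a linear system.

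**Lemma 6.** *There is a positive measure $\nu$ on $\mathbb R$, of total mass at most $2n$, such that*
$$\nu\big([\log s-2g_\star(s),\ \log s+2g_\star(s)]\big)\ge1$$
*for every $s\in(0,1]$ with $g_\star(s)<\infty$.*

**Proof.** Let $\omega(z)$ be $p_K(z)$ times the vector of $m\times m$ minors of $G_K(z)$. By Lemma 2(i), it does not depend on $K$. Each entry has the form
$$\det\begin{bmatrix}I-zA_K&zB\\-C_1&C_2\end{bmatrix}$$
with constant $C_1,C_2$. Thus $\omega$ is a real polynomial vector of degree at most $n$, and $\omega(0)\ne0$.

Since $\log\|\omega\|^2$ is subharmonic, the function $T(\sigma)=\int_{e^\sigma}\log\|\omega\|^2$ is nondecreasing and convex. The degree bound shows that its slope is at most $2n$. Let $\nu=T''$ in the sense of distributions.

By (4) and the Cauchy–Binet formula,
$$\omega(s^2/z)^T\omega(z)=\det H_\star\;p_\star(s^2/z)\,p_\star(z)$$
on $|z|=s$, and hence for all $z\ne0$. Put $\sigma=\log s$. Jensen's formula on $|z|=s$ gives $T(\sigma)=\log\det H_\star$.

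For $t>0$, Jensen's formula also gives $\int_{se^{-t}}\log|p_\star|=0$ and $\int_{se^t}\log|p_\star|\ge t-g_\star$. Apply the Cauchy–Schwarz inequality to the displayed identity on $|z|=se^t$, and average the logarithms. The result is
$$T(\sigma)+t-g_\star\le\tfrac12\big(T(\sigma+t)+T(\sigma-t)\big)\le T(\sigma)+\tfrac t2\,\nu([\sigma-t,\sigma+t]).$$
Take $t=2g_\star$. ∎

### 3.4. Algorithm synthesis

**Algorithm 1 (long-step SPI).**

1. Choose any $K_0$ and any $b>\max\{1,\rho(A_{K_0})\}$. Make one update at $s=1/b$.
2. Repeat a cycle consisting of $2n^2$ long steps followed by $140mn^2$ holds. Leave this step as soon as $\rho(A_K)<1$.
3. Set $s=1$ and continue updating.

**Theorem 7.** *Under Assumption 1, for every choice of long steps satisfying (6), Algorithm 1 finds a stabilizing gain after at most*
$$10^4\,mn^3\big(18mn+\log_2^+\log b\big)$$
*updates. For $0<\varepsilon<1$, a further $n+2mn+\lceil8n\log(2mn/\varepsilon)\rceil$ updates give*
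$$R+B^TP(K,1)B\le e^\varepsilon\,(R+B^TP_\star B),\tag{11}$$
*where $P_\star$ is the optimal value matrix of (1).*

**Proof.** Suppose that $L$ cycles are completed. Let $\sigma_\ell\in[-\log b,0)$ be the logarithm of the scale held in cycle $\ell$, and put
$$t_\ell=\max\{\delta,\ g_\star(e^{\sigma_\ell})\}.$$

For $\ell<L$, Lemma 3 gives $\sigma_{\ell+1}-\sigma_\ell>\delta$. If $g_\star(e^{\sigma_\ell})\ge\delta$, then by Lemma 5 the next cycle begins with margin at least $t_\ell/2$. By (6), its first long step covers at least half of that margin. In both cases,
$$\sigma_{\ell+1}-\sigma_\ell\ge t_\ell/4.\tag{12}$$
In particular, $\delta\le t_\ell\le4\log b$.

Fix $\tau>0$, and consider the indices $\ell<L$ with $\tau\le t_\ell<2\tau$. By (12), their points $\sigma_\ell$ are at least $\tau/4$ apart. So no real number lies in more than $33$ of the intervals $[\sigma_\ell-4\tau,\sigma_\ell+4\tau]$. Each of these intervals has $\nu$-mass at least one by Lemma 6. There are therefore at most $66n$ such indices.

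At most $\Lambda=18mn+\log_2^+\log b$ ranges $[\tau,2\tau)$ are needed to cover $[\delta,4\log b]$. Hence $L-1\le66n\Lambda$, and the number of updates is at most
$$1+142mn^2(L+1)\le10^4mn^3\Lambda.$$

Finally, (8) at $s=1$ gives $E\le\varepsilon$ after the stated number of further updates. The eigenvalues of $H_\star^{-1}H$ are at least one and have product $e^E$. This proves (11). ∎

**Remark 1.** The model-based algorithm of Pang et al. (2024) requires strictly increasing scales. A finite run depends continuously on its scales, and admissibility and stability are open conditions. The holds can therefore be replaced by sufficiently small increases without increasing the count.

**Remark 2.** If white noise of covariance $\Sigma$ is added to the input, the average cost, charged on the total input, is $\operatorname{tr}(\Sigma H(K,1))$. Thus (11) gives near-optimality for every $\Sigma\ge0$ at once. It does not assert $P(K,1)\le e^\varepsilon P_\star$.

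## 4. Sharp iteration counts

### 4.1. One input at a time

For a coordinate vector $v\in\mathbb R^m$, restrict policy improvement to $u\in-Kx+\mathbb Rv$. This changes one row of the gain and gives
$$K^v=K+\frac{vv^TH(K^+-K)}{v^THv}.$$
When $m=1$, it is the ordinary update.

**Theorem 8.** *Let Assumption 1 hold, and let $\rho(A_K)\ge1$. Choose a coordinate vector $v$ such that $v^TH(K,s)v\to\infty$ as $s\uparrow1/\rho(A_K)$. For all admissible $s$ sufficiently close to $1/\rho(A_K)$, the scale $s$ is admissible for $K^v$, and $A_{K^v}$ has fewer eigenvalues of modulus at least one than $A_K$.*

*Consequently, if $A_{K_0}$ has $k$ such eigenvalues, at most $k$ updates of this kind, at increasing scales, give a stabilizing gain.*

**Proof.** A suitable $v$ exists by Lemma 2(iv). By Lemma 2(i), the function $w=p_{K^v}/p_K$ equals $v^THWv/(v^THv)$. By (3),
$$2\operatorname{Re}w=1+\|G_Kv\|^2/(v^THv)\qquad\text{on }|z|=s.$$
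Hence $w$ has no zero in $|z|\le s$, which proves admissibility. Since $w(0)=1$, the Herglotz formula gives
$$p_{K^v}(z)=p_K(z)\int\frac{d\mu_s(\zeta)}{1-z/\zeta},\qquad |z|<s.$$
Here $\mu_s$ is the probability measure on $|\zeta|=s$ with density $\|G_Kv\|^2/(v^THv)$.

Let $\lambda_1,\dots,\lambda_d$ be the distinct eigenvalues of largest modulus. As $s\uparrow1/\rho(A_K)$, the density tends to zero uniformly away from the points $1/\lambda_j$. Every weak limit of $\mu_s$ therefore consists of masses $\theta_j\ge0$ at these points, with $\sum\theta_j=1$. Along the corresponding subsequence,
$$\det(zI-A_{K^v})\ \longrightarrow\ \frac{\det(zI-A_K)}{\prod_j(z-\lambda_j)}\cdot z\sum_j\theta_j\prod_{l\ne j}(z-\lambda_l).$$
The limit retains all stable eigenvalues of $A_K$ and has an additional root at zero. The claim follows from continuity of the roots. ∎

**Remark 3.** When $d=1$, the limiting update moves one eigenvalue to zero and fixes all others. At the end of its interval, SPI thus performs a deflation of the kind used in partial pole assignment (Saad, 1988).

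### 4.2. Continuous-time systems

Now consider $\dot x=Ax+Bu$, with Assumption 1 understood in the CT sense. Let $\alpha(K)$ be the largest real part of an eigenvalue of $A_K$. At a shift $\alpha>\max\{0,\alpha(K)\}$, the homotopy update is
$$(A_K-\alpha I)^TP+P(A_K-\alpha I)+Q+K^TRK=0,\qquad K^+=R^{-1}B^TP.$$
Put $\tau(K,\alpha)=\operatorname{tr}(R^{-1}B^TPB)$. Kleinman's theorem gives $\alpha(K^+)<\alpha$ and $\tau(K^+,\alpha)\le\tau(K,\alpha)$. If $\alpha(K)\ge0$, the argument of Lemma 2(iv) shows that $\tau(K,\alpha)\to\infty$ as $\alpha\downarrow\alpha(K)$.

Fix $\alpha_{-1}>\max\{0,\alpha(K_0)\}$ and $M>\tau(K_0,\alpha_{-1})$. As long as $\alpha(K_j)\ge0$, these facts allow us to choose $\alpha_j\in(\alpha(K_j),\alpha_{j-1})$ with
$$\tau(K_j,\alpha_j)=2^{j+1}M.\tag{13}$$
Let $K_{j+1}$ be the update of $K_j$ at $\alpha_j$.

**Theorem 9.** *For every stabilizable and detectable CT problem, every $K_0$ and all sufficiently large $M$, rule (13) gives a stabilizing gain after at most $n$ updates.*

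**Proof.** After a change of input coordinates, $R=I$. Suppose that none of $K_0,\dots,K_n$ is stabilizing along a sequence $M\to\infty$. All shifts then lie in $(0,\alpha_{-1}]$. Put $\chi_j(z)=\det(zI-A_{K_j})$ and, for $j<n$,
$$Y_j=\begin{bmatrix}Q^{1/2}\\-K_j\end{bmatrix}(zI-A_{K_j})^{-1}B,\qquad G_j=Y_j+\begin{bmatrix}0\\I\end{bmatrix},\qquad W_j=I+(K_{j+1}-K_j)(zI-A_{K_j})^{-1}B.$$
Then $\det W_j=\chi_{j+1}/\chi_j$. Completing the square in $x^*Qx+u^*u+2\operatorname{Re}x^*P((A-\alpha_jI)x+Bu)$, as in Lemma 2, gives
$$W_j+W_j^*=I+G_j^*G_j\qquad\text{on }\operatorname{Re}z=\alpha_j.\tag{14}$$
Note that $\|Y_j\|_F^2\le2m(1+\|G_j\|_F^2)$. The proof of (5) therefore yields, for $\operatorname{Re}a>\alpha_j$,
$$\left|\frac{\chi_{j+1}(a)}{\chi_j(a)}\right|\ge2^{-m}\max\Big\{1,\ \frac{\mathcal P[\|Y_j\|_F^2](a)}{2m}\Big\},\tag{15}$$
where $\mathcal P$ is the Poisson integral for that half-plane.

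*The eigenvalues are $O(M)$.* Take $a=2^{n+1}M$. For large $M$ we have $d:=a-\alpha_j\ge2^nM\ge\tau$, where $\tau$ is the value in (13). The flow of $A_{K_j}-\alpha_jI$ does not increase $x^TPx$. Writing the resolvent as a Laplace integral, and using Cauchy–Schwarz for the second bound, we get
$$\|B^TP(aI-A_{K_j})^{-1}B\|\le\tau/d,\qquad\|K_j(aI-A_{K_j})^{-1}B\|\le\sqrt{\tau/(2d)}.$$
Thus $\|W_j(a)\|\le3$, and $|\chi_j(a)|\le3^{mn}|\chi_0(a)|=O(M^n)$ for $j\le n$. Every factor $|a-\lambda|$ of $|\chi_j(a)|$ is at least $2^nM$. Hence every eigenvalue is $O(M)$.

Along a subsequence, $M^{-n}\chi_j(Mz)\to q_j(z)$ for each $j\le n$. Each $q_j$ is monic, with all roots in the closed left half-plane. By (15), $q_{j+1}/q_j$ has no zero on the imaginary axis.

*This ratio has a pole on the imaginary axis.* Consider $y_M(z)=Y_j(Mz)$, and integrate on vertical lines with respect to $d\omega/2\pi$. By Plancherel's theorem, $\|y_M\|_F^2$ has integral $2^{j+1}$ on $\operatorname{Re}z=\alpha_j/M$. Its integral on $\operatorname{Re}z=\alpha_{j-1}/M$ is at most $2^j$. Both lines tend to the imaginary axis.

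The function $y_M$ is a matrix polynomial of degree less than $n$ divided by $M^{-n}\chi_j(Mz)$. The integral bound keeps the coefficients of this numerator bounded. Along a further subsequence, $y_M\to y$ locally uniformly away from the roots of $q_j$, with a uniform bound $O(1/|z|)$ at infinity. Fatou's lemma on the second line shows that $\|y\|_F^2$ has integral at most $2^j$ on the axis.

On the first line, mass at least $2^j$ must therefore concentrate at the imaginary roots of $q_j$. For each $\eta>0$, one such root $\mathrm i\omega_0$ receives mass at least $1/n$ in $|\omega-\omega_0|\le\eta$, in the upper limit. On that interval, the limiting Poisson kernel at $\eta+\mathrm i\omega_0$ is at least $1/\eta$. By (15),
$$|(q_{j+1}/q_j)(\eta+\mathrm i\omega_0)|\ge2^{-m}/(2mn\eta).$$
There are finitely many choices of $\omega_0$, so letting $\eta\to0$ exhibits a pole.

It follows that $q_{j+1}$ has strictly fewer imaginary roots than $q_j$, and so $q_n$ has none. Then $K_n$ is stabilizing for large $M$ along the subsequence, a contradiction. ∎

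### 4.3. Matching lower bounds

**Theorem 10.** *Let $1\le k\le n$ and $a_1>\dots>a_k>1>a_{k+1}>\dots>a_n>0$. Take*
$$A=\operatorname{diag}(a_1,\dots,a_n),\quad B=(1,\dots,1)^T,\quad Q=\epsilon I,\quad R=1,\quad K_0=0.$$
*For sufficiently small $\epsilon>0$, no choice of admissible scales gives a stabilizing gain in fewer than $k$ updates. With $k=n$, no choice of shifts stabilizes the CT system with the same matrices in fewer than $n$ updates.*

**Proof.** We show by induction on $j<k$ that $A_{K_j}$ has an eigenvalue $a_l+o(1)$ for each $l=j+1,\dots,k$. Here $o(1)$ refers to $\epsilon\to0$ and is uniform over all choices of scales. The case $j=0$ is clear.

Put $d(z)=\det(I-zA)$ and $\psi(z)=z\operatorname{adj}(I-zA)B$. Write $p=p_{K_j}$ and $p^+=p_{K_{j+1}}$. By Lemma 2(i), $pG_{K_j}$ has blocks $\sqrt\epsilon\,\psi$ and $d$. So (3), continued analytically, gives
$$H\big[p^+(z)p(w)+p^+(w)p(z)-p(z)p(w)\big]=d(z)d(w)+\epsilon\,\psi(z)^T\psi(w),\qquad zw=s^2.\tag{16}$$

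By the induction hypothesis, $s\le1/a_{j+1}+o(1)$. For $j+2\le l\le k$, let $z=1/a_l+o(1)$ be a zero of $p$. Then $w$ is bounded, so the right side of (16) is $o(1)$. Also $H\ge1$, and admissibility gives $|p(w)|\ge(1-s/|z|)^n$, which is bounded away from zero. Hence $p^+(z)=o(1)$. Some factor $1-\lambda z$ of $p^+(z)$ is therefore $o(1)$, which completes the induction. In particular, each of $K_0,\dots,K_{k-1}$ leaves an eigenvalue near $a_k>1$.

In the CT case, (14) gives (16) with $H=1$, $z+w=2\alpha$, $p=\chi_j$, $p^+=\chi_{j+1}$, $d=\chi_0$ and $\psi=\operatorname{adj}(zI-A)B$. Now $\alpha\ge a_{j+1}-o(1)$. At a zero $z=a_l+o(1)$ of $\chi_j$ with $l\ge j+2$, the right side is $o(1)(1+|w|)^n$. Meanwhile
$$|\chi_j(w)|\ge(\alpha-\operatorname{Re}z)^n\ge c(1+|w|)^n$$
for a constant $c>0$. Hence $\chi_{j+1}(z)=o(1)$, and the same induction applies. ∎

## 5. Model-free long-step SPI algorithm design

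Rule (6) involves $\rho(A_K)$, but this number can be read from the equation already used for policy evaluation. We use the Q-function form of that equation (Bradtke, Ydstie and Barto, 1994).

Given noise-free samples $(x_t,u_t,x_{t+1})$ of (1), put $\xi_t=(x_t^T,u_t^T)^T$ and $\eta_t=(x_{t+1}^T,-(Kx_{t+1})^T)^T$. For a parameter $\gamma$, consider the following linear equations in a symmetric matrix $\Theta$:
$$\xi_t^T\Theta\xi_t-\gamma\,\eta_t^T\Theta\eta_t=x_t^TQx_t+u_t^TRu_t.\tag{17}$$

**Theorem 11.** *Let Assumption 1 hold, and suppose that the matrices $\xi_t\xi_t^T$ span the symmetric matrices of order $n+m$. Then Algorithm 1 and the updates of Theorem 8 can be carried out from this one data set, with the same update counts.*

**Proof.** We have $\eta_t=\mathcal A\xi_t$, where $\mathcal A=\begin{bmatrix}I\\-K\end{bmatrix}[A\ \ B]$ has the same spectral radius as $A_K$. By the spanning condition, (17) is equivalent to
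$$\Theta-\gamma\mathcal A^T\Theta\mathcal A=\operatorname{diag}(Q,R).$$
For $\gamma=s^2$ with $s$ admissible, the unique solution is $\operatorname{diag}(Q,R)+s^2[A\ \ B]^TP(K,s)[A\ \ B]$. Its blocks give $H=\Theta_{uu}$ and $K^+=\Theta_{uu}^{-1}\Theta_{ux}$.

The coefficients of (17) are affine in $\gamma$. Hence $\Theta(\gamma)$ is a rational function computable from the data. If $\rho(A_K)<1$, then $\operatorname{tr}\Theta_{uu}(\gamma)$ has no pole in $(0,1]$. Otherwise, by Lemma 2(iv), its smallest positive pole is $\rho(A_K)^{-2}$. This determines a valid $b$, the stopping test and both conditions in (6).

For Theorem 8, choose a diagonal entry of $\Theta_{uu}$ that has this pole. A trial scale can be tested by counting the unstable eigenvalues of the map $\xi_t\mapsto\eta_t$ for the trial gain. Its nonzero eigenvalues are those of the closed loop. ∎

The spanning condition is the rank condition imposed by Pang et al. (2024), so the new schedules need no additional samples.

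## 6. Illustrative examples

The following scalar example shows that the usual methods do depend on the plant. Take $A=2$, $B=\epsilon\in(0,1)$, $Q=R=1$ and $K_0=0$. Improvement from a value $P$ at scale $s$ gives the pole $2/(1+s^2\epsilon^2P)$. Stabilization therefore requires $P>\epsilon^{-2}$.

*Value iteration from zero.* Here $P_{j+1}\le1+4P_j$, so $P_j<4^j$. More than $\log_2(1/\epsilon)$ iterations are needed.

*SPI using a fixed fraction of the margin.* Let $b=4$, and suppose that each step increases $\log s$ by at most $\theta g$, where $g$ is the current margin and $\theta<1$. Concavity of $1-e^{-x}$ gives $P_{j+1}\le P_j/(1-\theta)$, and $P_0=4/3$. For fixed $\theta$, this requires $\Omega(\log(1/\epsilon))$ updates.

*Discount annealing with exactly solved stages.* Suppose that each new scale is admissible for the previous optimal gain. With $\tau=\log(2s)$, identity (4) gives $\cosh g_\star=\cosh\tau+\epsilon^2s/4$. Hence $g_\star\le|\tau|+\epsilon$. Starting from $\tau<0$, we obtain $\tau+g_\star\le(2^j-1)\epsilon$ at stage $j$. Stabilization means $\tau+g_\star>\log2$, so $\Omega(\log(1/\epsilon))$ stages are needed.

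*SPI near the end of its interval.* One update suffices whenever $2<b<\sqrt{4+\epsilon^2}$. The width of this interval also shows how the required precision depends on the plant.

As a second example, the power system of Pang et al. (2024) has one input and reported open-loop eigenvalues $0.8847\pm0.0405\mathrm i$ and $1.0176$. Their model-based run leaves its scaling phase after four updates. By Theorem 8, one update suffices when $b$ is close enough to the spectral radius. In the limit, the closed-loop eigenvalues are $0.8847\pm0.0405\mathrm i$ and $0$.

## 7. Conclusion

With exact evaluations and suitably chosen scales, the number of policy updates needed to stabilize a stabilizable and detectable linear system has a bound independent of the optimal cost. The worst-case count is exactly the number of unstable eigenvalues for DT updates of one input at a time, and exactly the state dimension for the CT homotopy. For full multi-input DT updates, it is polynomial in the dimensions and $\log\log b$.

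The exponents in the last bound have not been optimized, and we do not know whether the term $\log\log b$ can be removed. It also remains open whether long steps alone, without holds, give a polynomial bound.

## References

Bradtke, S. J., Ydstie, B. E., and Barto, A. G. (1994). Adaptive linear quadratic control using policy iteration. *Proc. American Control Conference*.

Cao, X., Wang, B.-C., and Cao, Y. (2026). Stabilizer design for policy iteration in stochastic linear quadratic control: A spectrum-assignment approach. arXiv:2608.05953.

Chen, C., Lewis, F. L., and Li, B. (2022). Homotopic policy iteration-based learning design for unknown linear continuous-time systems. *Automatica*, 138.

Handwerker, K., Thömmes, F., Günther, L., Varga, B., and Hohmann, S. (2026). Policy iteration for linear-quadratic stochastic differential games with state- and control-dependent noise. arXiv:2608.17940.

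Hewer, G. (1971). An iterative technique for the computation of the steady state gains for the discrete optimal regulator. *IEEE Trans. Automatic Control*, 16.

Horn, R. A., and Johnson, C. R. (2013). *Matrix Analysis*, 2nd ed. Cambridge University Press.

Kleinman, D. (1968). On an iterative technique for Riccati equation computations. *IEEE Trans. Automatic Control*, 13.

Lamperski, A. (2020). Computing stabilizing linear controllers via policy iteration. *Proc. IEEE Conference on Decision and Control*.

Lancaster, P., and Rodman, L. (1995). *Algebraic Riccati Equations*. Oxford University Press.

Martin, C., and Hermann, R. (1978). Applications of algebraic geometry to systems theory: The McMillan degree and Kronecker indices of transfer functions as topological and holomorphic system invariants. *SIAM J. Control and Optimization*, 16.

Pang, Z., Tang, S., Cheng, J., and He, S. (2024). Scaling policy iteration based reinforcement learning for unknown discrete-time linear systems. arXiv:2411.07825.

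Perdomo, J. C., Umenberger, J., and Simchowitz, M. (2021). Stabilizing dynamical systems via policy gradient methods. arXiv:2110.06418.

Saad, Y. (1988). Projection and deflation methods for partial pole assignment in linear state feedback. *IEEE Trans. Automatic Control*, 33.

Toso, L. F., Ye, L., and Anderson, J. (2025). Learning stabilizing policies via an unstable subspace representation. arXiv:2505.01348.

Tsiamis, A., Ziemann, I., Morari, M., Matni, N., and Pappas, G. J. (2022). Learning to control linear systems can be hard. arXiv:2205.14035.

van Waarde, H. J., Eising, J., Trentelman, H. L., and Camlibel, M. K. (2020). Data informativity: A new perspective on data-driven analysis and control. *IEEE Trans. Automatic Control*, 65.

Wilson, G. T. (1972). The factorization of matricial spectral densities. *SIAM J. Applied Mathematics*, 23.

Wu, J., and Zhu, Y. (2026). Data-driven policy iteration without an initial stabilizing policy: A finite-horizon bootstrap method. arXiv:2609.17191.

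Ye, Y. (2011). The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 36.

Zhao, F., Fu, X., and You, K. (2022). Convergence and sample complexity of policy gradient methods for stabilizing linear systems. arXiv:2205.14335.
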